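# WHICH SEMISMOOTH MAPPINGS ADMIT A QUALIFICATION-FREE SMOOTHING CALCULUS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A formula built from smooth mappings and one layer of a nonsmooth mapping $\varphi$ is usually smoothed by substituting a smoothing function for $\varphi$. Gradient consistency of the result is known under rank or sign conditions, which Burke, Hoheisel and Kanzow conjectured to be superfluous for the plus function. We prove that a semismooth mapping has a smoothing function that is gradient consistent in *all* such formulas if and only if it is symmetrically differentiable everywhere. For a finite convex function, this means that every subdifferential is centrally symmetric. For locally Lipschitz mappings with DC or definable components that are not everywhere differentiable, we determine all these smoothing functions; each is asymptotically an integral-convolution. The conjecture fails for every fixed density. Its conclusion holds, however, for all locally Lipschitz functions of one variable if log-uniform densities are used, and for the matrix absolute value smoothed by $|X|^{1+\mu}$. Finally, if the inner mappings are $C^2$ with Jacobians in a closed matrix group, a Jacobian consistent calculus for all locally Lipschitz mappings exists exactly when the group is amenable.

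**Key Words:** Smoothing method, gradient consistency, symmetric derivative, integral-convolution, matrix absolute value

**Mathematics Subject Classification:** 49J52, 90C26, 90C30

## 1 Introduction

Many nonsmooth optimization problems and equations involve a function of the form
$$F(x)=g\big(x,\varphi(H_1(x)),\dots,\varphi(H_m(x))\big), \tag{1}$$
where $g$ and the $H_i$ are continuously differentiable and $\varphi$ is a simple nonsmooth mapping, such as the plus function, a norm, or a projection onto a cone. Smoothing methods replace $\varphi$ by a smooth approximation $\varphi_\mu$ and work with
$$F_\mu(x)=g\big(x,\varphi_\mu(H_1(x)),\dots,\varphi_\mu(H_m(x))\big),\qquad \mu\downarrow0. \tag{2}$$
Their convergence theory rests on *gradient consistency* [8]: limits of gradients of $F_\mu$ should be Clarke subgradients of $F$. Mollifying $F$ as a whole achieves this, see [11] and [16, Theorem 9.67], but requires an integral over all variables of the problem. The attraction of (2) is that $\varphi_\mu$ is constructed only once.

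Chen [8, Theorem 1 (i)] stated that (2) is always gradient consistent when $\varphi$ is the plus function and $\varphi_\mu$ is a Chen–Mangasarian convolution [7]. Burke, Hoheisel and Kanzow [6] found a gap in the proof. They established the assertion for finite max-functions of one variable, provided that the outer gradient is nonnegative or the inner Jacobian has full row rank. They conjectured that the plus function needs no such hypothesis, and expected the rank condition to be essential in general. Convex composite functions are treated in [5]. Without qualification conditions, Schechtman [17] proved that the gradient limits of definable, uniformly Lipschitz families form a conservative field. This gives consistency almost everywhere, and he observed that limits outside the Clarke subdifferential do occur for smoothed max-functions.

In this paper we address the question behind the conjecture. Call $\varphi_\mu$ *universal* if (2) is gradient consistent for all data in (1). Which mappings have a universal smoothing function, and what does it look like? We obtain the following answers.

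- A semismooth mapping has one if and only if it is symmetrically differentiable everywhere (Theorem 4.1). A finite convex function has one if and only if all its subdifferentials are centrally symmetric. Thus the nuclear norm has one, whereas the maximum of three numbers has none.
- If $\varphi$ is locally Lipschitz, has DC or definable components, and is not everywhere differentiable, then its universal smoothing functions are exactly those obeying one asymptotic mean value formula (Theorem 5.2). In particular, the calculus forces them to be integral-convolutions, up to errors that vanish locally in $C^1$.
- The conjecture is false for every admissible density (Example 6.3). With a density that spreads over more and more scales, however, the main theorem of [6] holds without qualification, for arbitrary locally Lipschitz functions of one variable (Theorem 6.1). Likewise, $|X|^{1+\mu}$ is universal for the matrix absolute value (Theorem 6.2), which covers semidefinite and second-order cone complementarity functions.

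We also show that substitution cannot work for all nested formulas if $\varphi$ is semismooth and not everywhere differentiable (Theorem 7.1). Theorem 7.2 identifies amenability as the reason why one variable is special.

Some ingredients have precedents. Testing a differentiation rule on redundant formulas is familiar from automatic differentiation [4, 12]. Symmetric differences of directional derivatives are used in [13] to produce subgradients in the plane. The approximation of $|t|$ by $|t|^p$, $p\downarrow1$, is classical; our contribution is its universality.

Section 2 collects tools, and Section 3 sets up the calculus. Sections 4 and 5 contain the existence and classification theorems. Explicit formulas follow in Section 6, other classes of formulas in Section 7, and final remarks in Section 8.

We write $B_r(x)$ for the closed Euclidean ball, $F'(x)$ for the Jacobian, $\psi'(y;u)$ for the one-sided directional derivative, and $t_+=\max\{t,0\}$. Matrices carry the Frobenius norm, and $\mathbb S^N$ is the space of symmetric $N\times N$ matrices.

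## 2 Preliminaries

For a locally Lipschitz mapping $F$, let $\bar\partial F$ denote Clarke's generalized Jacobian, or Clarke's subdifferential if $F$ is real-valued. In the latter case, any null set may be ignored when forming limits of gradients [9, Theorem 2.5.1].

A locally Lipschitz function $\psi:\mathbb R^k\to\mathbb R$ is *semismooth* [14] if it is directionally differentiable and, for all $y$ and $u$,
$$v_j^Tu\to\psi'(y;u)\quad\text{whenever}\quad v_j\in\bar\partial\psi(y+t_ju_j),\quad t_j\downarrow0,\quad u_j\to u.$$
A mapping is semismooth if its components are. Differences of finite convex functions (*DC functions*) are semismooth [14]. So are locally Lipschitz functions that are *definable* in an o-minimal structure, for instance semialgebraic ones [3].

For a fixed direction $u$, put $q_y(t):=\frac{d}{dt}\psi(y+tu)$, which exists for almost every $t$.

**Lemma 2.1.** *Let $\psi$ be locally Lipschitz.*

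*a) If $\psi$ is semismooth, then $q_y(t)\to q^\pm:=\pm\psi'(\bar y;\pm u)$ as $\pm t\downarrow0$ and $\|y-\bar y\|/|t|\to0$.*

*b) If $\psi$ is DC or definable, then $q_y$ agrees almost everywhere on $[-1,1]$ with a function whose variation is bounded locally uniformly in $y$.*

*Proof.* Part a) follows from $q_y(t)\in\bar\partial\psi(y+tu)^Tu$. For b), consider the locally uniformly bounded functions $t\mapsto\psi'(y+tu;u)$. If $\psi$ is convex, they are monotone. If $\psi$ is definable, they form a definable family, and hence have a uniformly bounded number of intervals of monotonicity [10, Chapter 3]. □

**Definition 2.2.** *For a locally Lipschitz mapping $\varphi:\mathbb R^k\to\mathbb R^l$ and $\tau>0$, let*
$$\Delta_\tau\varphi(y;u):=\frac{\varphi(y+\tau u)-\varphi(y-\tau u)}{2\tau}.$$
*We call $\varphi$* symmetrically differentiable *at $y$ if there is a matrix $\varphi^s(y)$ such that $\Delta_\tau\varphi(y;u)\to\varphi^s(y)u$ as $\tau\downarrow0$, for every $u$.*

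By Lipschitz continuity, this convergence is uniform for bounded $u$. For a directionally differentiable mapping, the condition says that $\varphi'(y;\cdot)$ is the sum of a linear and an even mapping.

In each dimension, fix an even $C^\infty$ probability density $K$ supported in $B_1(0)$, and set $\varphi^\tau(y):=\int\varphi(y+\tau z)K(z)\,dz$. Since $\nabla K$ is odd, integration by parts gives
$$(\varphi^\tau)'(y)=\int\varphi'(y+\tau z)K(z)\,dz=-\int\Delta_\tau\varphi(y;z)\nabla K(z)^T\,dz. \tag{3}$$
In particular, every matrix $A$ satisfies
$$A=-\int Az\,\nabla K(z)^T\,dz. \tag{4}$$

## 3 The setup for universal smoothing

A *smoothing function* for a locally Lipschitz mapping $F$ is a family of $C^1$ mappings $F_\mu$, defined for small $\mu>0$, which converges to $F$ locally uniformly as $\mu\downarrow0$. We call it *consistent* if
$$\operatorname{dist}\big(F_\mu'(x),\bar\partial F(\bar x)\big)\to0\quad\text{as } x\to\bar x,\ \mu\downarrow0,\qquad\text{for every }\bar x. \tag{5}$$
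For real-valued functions, this is the notion used in [6, 8].

**Lemma 3.1.** *A smoothing function $f_\mu$ for a locally Lipschitz $f:\mathbb R^n\to\mathbb R$ is consistent if and only if*
$$\operatorname{conv}\operatorname*{Lim\,sup}_{x\to\bar x,\,\mu\downarrow0}\nabla f_\mu(x)=\bar\partial f(\bar x)\quad\text{for every }\bar x.$$

*Proof.* The inclusion "$\supset$" always holds [6, Lemma 3.1], and (5) gives "$\subset$".

For the converse, it suffices to exclude $\|\nabla f_{\mu_j}(x_j)\|\to\infty$ with $x_j\to\bar x$ and $\mu_j\downarrow0$. Let $L$ be a Lipschitz constant of $f$ on $B_1(\bar x)$, and let $z_j$ minimize $f_{\mu_j}+(L+1)\|\cdot-\bar x\|$ on this ball. Uniform convergence gives $z_j\to\bar x$, so $\|\nabla f_{\mu_j}(z_j)\|\le L+1$ for large $j$. At some point between $z_j$ and $x_j$, the gradient then has norm $L+2$. This yields a gradient limit outside $\bar\partial f(\bar x)\subset B_L(0)$. □

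A *composite* of $\varphi$ is a formula (1) with arbitrary $m$, arbitrary dimensions, and $C^1$ mappings $g,H_1,\dots,H_m$.

**Definition 3.2.** *A smoothing function $\varphi_\mu$ is* universal *if (2) is consistent for every real-valued composite of $\varphi$.*

Formulas containing several different nonsmooth mappings are covered by taking their Cartesian product. Moreover, if $F$ is a composite of $\varphi$, then every composite of $F$ is one of $\varphi$. Hence $F_\mu$ is universal whenever $\varphi_\mu$ is.

Consistency itself is not inherited by composites. The following stronger property is.

**Definition 3.3.** *A* family of scales *$\nu=(\nu_\mu)$ consists of probability measures on $(0,1]$ with $\nu_\mu((\delta,1])\to0$ as $\mu\downarrow0$, for every $\delta>0$. A smoothing function $\varphi_\mu$ is $\nu$-*adapted *if*
$$\varphi_\mu'(y)u-\int\Delta_\tau\varphi(y;u)\,d\nu_\mu(\tau)\to0\quad\text{locally uniformly in }(y,u). \tag{6}$$

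It suffices to verify (6) for each fixed $u$, locally uniformly in $y$. Indeed, $\varphi'_\mu$ is then locally bounded for small $\mu$, so both terms are locally equi-Lipschitz in $u$.

**Proposition 3.4.** *Let $\varphi$ be locally Lipschitz, let $\varphi_\mu$ be $\nu$-adapted, and let $F$ be a composite of $\varphi$, possibly vector-valued. Then $F_\mu$ is $\nu$-adapted and consistent, and*
$$F_\mu'(x)-\int(F^\tau)'(x)\,d\nu_\mu(\tau)\to0\quad\text{locally uniformly}. \tag{7}$$
*In particular, $\varphi_\mu$ is universal.*

*Proof.* Write $F=g\circ W$ with $W(x)=(x,\varphi(H_1(x)),\dots,\varphi(H_m(x)))$, and similarly $F_\mu=g\circ W_\mu$. Since $g$ and $H_i$ are $C^1$ and $\varphi$ is locally Lipschitz,
$$\begin{aligned}\Delta_\tau(\varphi\circ H_i)(x;d)&=\Delta_\tau\varphi\big(H_i(x);H_i'(x)d\big)+o(1),\\ \Delta_\tau F(x;d)&=g'(W(x))\,\Delta_\tau W(x;d)+o(1)\end{aligned}$$
as $\tau\downarrow0$, locally uniformly in $(x,d)$. The errors are bounded for $\tau\le1$, so their $\nu_\mu$-integrals tend to zero. The first relation and (6) show that $W_\mu$ is $\nu$-adapted. The second, together with $g'(W_\mu)\to g'(W)$, shows the same for $F_\mu$.

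Now multiply (6) for $F_\mu$ by $-\nabla K(u)^T$ and integrate over $u$. By (3) and (4), the result is (7). The integral in (7) is an average of Jacobians $F'(x+\tau z)$, and the mass it places outside any fixed neighborhood of $\bar x$ vanishes as $x\to\bar x$ and $\mu\downarrow0$. Upper semicontinuity of $\bar\partial F$ and convexity of its values give (5). □

## 4 Existence via integral-convolution

We can now characterize the semismooth mappings for which no qualification condition is needed.

**Theorem 4.1.** *Let $\varphi:\mathbb R^k\to\mathbb R^l$ be locally Lipschitz.*

*a) If $\varphi$ is symmetrically differentiable everywhere, then there is a family of scales $\nu$ such that the integral-convolution*
$$\varphi_\mu:=\int\varphi^\tau\,d\nu_\mu(\tau) \tag{8}$$
*is $\nu$-adapted, and hence universal.*

*b) If, in addition, $\varphi$ is semialgebraic, one can take for $\nu_\mu$ the normalized restriction of the measure $d\Lambda=d\tau/(\tau\log(1/\tau))$ to $[e^{-1/\mu},\mu]$. This choice does not depend on $\varphi$.*

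*c) If $\varphi$ is semismooth and has a universal smoothing function $\varphi_\mu$, then $\varphi$ is symmetrically differentiable everywhere, and $\varphi_\mu'(y)\to\varphi^s(y)$ for every $y$.*

*Proof.* a) Put
$$e_\tau(y,u):=\|(\varphi^\tau)'(y)u-\Delta_\tau\varphi(y;u)\|.$$
These functions are continuous, and uniformly bounded on compact sets for $\tau\le1$. By (3) and (4), we have $(\varphi^\tau)'(y)\to\varphi^s(y)$, so $e_\tau\to0$ pointwise.

Fix $j\in\mathbb N$ and let $Q_j=B_j(0)\times B_j(0)$. By dominated convergence, the sequence $(e_{1/i})_{i\ge j}$ tends weakly to zero in the Banach space $C(Q_j)$. By Mazur's lemma, some convex combination of its terms has norm at most $1/j$. In other words, there is a finitely supported probability measure on $(0,1/j]$ under which the mean of $e_\tau$ is at most $1/j$ on $Q_j$. Take this measure as $\nu_\mu$ whenever $\lceil1/\mu\rceil=j$. Then (8) satisfies (6).

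b) Fix $R\ge1$ and a Lipschitz constant $L>0$ of $\varphi$ on $B_{2R}(0)$. For $y\in B_R(0)$ and $\tau\in(0,\frac12]$, let
$$D(y,\tau):=\min_A\max_{\|u\|\le R}\|\Delta_\tau\varphi(y;u)-Au\|.$$
This function is bounded and semialgebraic. It tends to zero as $\tau\downarrow0$ for each $y$, and
$$|D(y,\tau)-D(y',\tau)|\le L\|y-y'\|/\tau. \tag{9}$$
By (3) and (4), $e_\tau(y,u)$ is at most a constant times $D(y,\tau)$ for $\|u\|\le R$. Since $\Lambda([e^{-1/\mu},\mu])\to\infty$, it suffices to prove
$$\sup_{y\in C}\Lambda\{\tau\le\tfrac12: D(y,\tau)\ge\varepsilon\}<\infty \tag{10}$$
for every $\varepsilon>0$ and every nonempty compact semialgebraic set $C\subset B_R(0)$. We use induction on $\dim C$.

Let $Z=\{(y,\tau):y\in C,\ D(y,\tau)\ge\varepsilon\}$ and $C_1=\{y:(y,0)\in\operatorname{cl}Z\}$. The semialgebraic function $y\mapsto\inf(\{1\}\cup\{\tau:(y,\tau)\in Z\})$ is positive on $C$, and is therefore discontinuous at every point of $C_1$. Hence $\dim C_1<\dim C$. If $C_1$ is empty, then $\tau$ is bounded away from zero on $Z$, and (10) holds.

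Otherwise, put $r=\operatorname{dist}(y,C_1)$. On the compact set $\operatorname{cl}Z$, the function $r$ vanishes wherever $\tau$ does. The Łojasiewicz inequality [2, Corollary 2.6.7] gives $\tau\ge cr^N$ on $Z$, for some $c>0$ and $N\ge1$. If $y'\in C_1$ is nearest to $y$, then (9) shows that the set in (10) is contained in
$$\big([cr^N,2Lr/\varepsilon]\cap(0,\tfrac12]\big)\ \cup\ \{\tau\le\tfrac12:D(y',\tau)\ge\varepsilon/2\}.$$
The $\Lambda$-measure of the first set tends to $\log N$ as $r\downarrow0$, and so is bounded in $r$. That of the second is bounded by the induction hypothesis.

c) Let $\psi$ be a component of $\varphi$, and consider the composite $f(t)=\psi(y+tu)-\psi(y-tu)$. By Lemma 2.1 a) with $\bar y=y$,
$$f'(t)=q_y(t)+q_y(-t)\to q^++q^-\quad\text{as }t\to0.$$
Thus $\bar\partial f(0)=\{q^++q^-\}$. Since $f_\mu'(0)=2\nabla\psi_\mu(y)^Tu$, consistency yields
$$\lim_{\mu\downarrow0}\nabla\psi_\mu(y)^Tu=\tfrac12(q^++q^-)=\lim_{\tau\downarrow0}\Delta_\tau\psi(y;u).$$
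The left-hand side is linear in $u$. □

**Corollary 4.2.** *a) A convex function $\psi:\mathbb R^k\to\mathbb R$ has a universal smoothing function if and only if every set $\partial\psi(y)$ has a center of symmetry.*

*b) A continuous piecewise affine function $\psi:\mathbb R^k\to\mathbb R$ with finitely many pieces has a universal smoothing function if and only if it is the sum of an affine function and finitely many terms $c_i(a_i^Ty-b_i)_+$.*

*Proof.* Both classes are semismooth, so Theorem 4.1 applies.

a) The identity $\psi'(y;u)-\psi'(y;-u)=2v^Tu$ for all $u$ says that the support function of $\partial\psi(y)-v$ is even.

b) Functions of the stated form are symmetrically differentiable. Conversely, let $\psi$ be symmetrically differentiable everywhere. Choose distinct hyperplanes $P_i=\{a_i^Ty=b_i\}$, $\|a_i\|=1$, such that $\psi$ is affine on each cell of their arrangement. The jump $J_i(y)=\psi'(y;a_i)+\psi'(y;-a_i)$ is constant on each facet of the arrangement contained in $P_i$.

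Near any $y\in P_i$, the function $z\mapsto\psi(y+z)$ is affine plus even. Hence $J_i(y+z)=J_i(y-z)$ for small $z\perp a_i$. Taking $y$ in the relative interior of the common face of two adjacent facets in $P_i$, we see that their jumps agree. So $J_i$ has the same value $c_i$ on all facets in $P_i$. The function $\psi-\sum_ic_i(a_i^T\cdot-b_i)_+$ has no gradient jump across any facet, and is therefore affine. □

For support functions of polytopes, the argument in b) amounts to the classical description of zonotopes by centrally symmetric faces [18, Section 3.5]. Part b) shows that the one-variable building blocks of [6] generate every piecewise affine function that has a qualification-free calculus.

**Example 4.3.** The function $\max\{y_1,y_2,y_3\}$ and the maximum norm on $\mathbb R^k$, $k\ge3$, each have a triangle among their subdifferentials. Hence they have no universal smoothing function. Restriction to diagonal matrices gives the same conclusion for the largest eigenvalue and the spectral norm on $\mathbb S^N$, $N\ge3$.

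## 5 Classification of universal smoothing functions

In this section, $\varphi$ is semismooth and fails to be differentiable at some point $y_0$, and $\varphi_\mu$ is universal.

By Theorem 4.1 c), some component of $\varphi$, restricted to some line through $y_0$, has different one-sided derivatives at $y_0$. Otherwise $\varphi'(y_0;\cdot)=\varphi^s(y_0)$ would be linear, and the locally Lipschitz mapping $\varphi$ would be differentiable at $y_0$. Subtracting an affine function from this restriction and multiplying by a constant, we obtain a composite $a:\mathbb R\to\mathbb R$ of $\varphi$ with
$$a(0)=0,\qquad a'(t)-\mathbf 1_{\{t>0\}}\to0\quad\text{as }t\to0. \tag{11}$$
Let $a_\mu$ be its smoothing (2), and put $\theta_\mu:=a_\mu'$.

The next lemma says that inequalities between derivatives survive smoothing, even when they hold only along a sequence of lines.

**Lemma 5.1.** *Let $\psi$ be a component of $\varphi$ or of $-\varphi$. Let $u\in\mathbb R^k$, $y_j\to\bar y$ and $\mu_j\downarrow0$. Consider step functions*
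$$h_j(t)=c_0+\sum_{i=1}^Nc_i\mathbf 1_{\{t>b_{ij}\}},\qquad b_{ij}\to0\quad(j\to\infty).$$
*If there is $r>0$ such that $q_{y_j}\ge h_j$ almost everywhere on $[-r,r]$ for all $j$, then*
$$\liminf_{j\to\infty}\Big[\nabla\psi_{\mu_j}(y_j)^Tu-c_0-\sum_{i=1}^Nc_i\theta_{\mu_j}(-b_{ij})\Big]\ge0. \tag{12}$$

*Proof.* We encode the whole sequence in one composite of two variables. Pass to a subsequence that realizes the lower limit and satisfies $\|y_j-\bar y\|\le8^{-j}$ and $|b_{ij}|\le8^{-j}$. Write $b_j=(b_{ij})_{i=1}^N$.

Choose smooth functions $\chi,\chi_0:[0,1]\to[0,1]$ such that $\chi=0$ on $[0,\frac13]$ and $\chi=1$ on $[\frac23,1]$, while $\chi_0=1$ on $[\frac13,\frac23]$ and $\chi_0=0$ near the endpoints. For $\sigma=2^{-j-1}(1+s)$ with $s\in[0,1]$ and $j\ge1$, define
$$(\gamma(\sigma),\beta(\sigma))=(1-\chi(s))(y_{j+1},b_{j+1})+\chi(s)(y_j,b_j),\qquad\omega(\sigma)=4^{-j}\chi_0(s).$$
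Extend these functions continuously by constants to $\sigma\le0$ and $\sigma\ge\frac12$. Their derivatives are $O(2^{-j})$ on the $j$-th interval, so they are $C^1$ on $\mathbb R$.

Let $M$ exceed $|q_y(t)|+\sum_{i=0}^N|c_i|$ for $(y,t)$ near $(\bar y,0)$. Then
$$f(\sigma,t)=\psi(\gamma(\sigma)+tu)-c_0t-\sum_{i=1}^Nc_i\,a(t-\beta_i(\sigma))+M\big[a(t+\omega(\sigma))-a(t-\omega(\sigma))\big]$$
is a composite of $\varphi$. By (11), we have $\partial_tf=E+o(1)$ almost everywhere as $(\sigma,t)\to0$, where
$$E=q_{\gamma(\sigma)}(t)-c_0-\sum_{i=1}^Nc_i\mathbf 1_{\{t>\beta_i(\sigma)\}}+M\mathbf 1_{\{|t|<\omega(\sigma)\}}.$$
We distinguish three cases.

- If $s\notin[\frac13,\frac23]$, then $(\gamma,\beta)$ is a member of the given sequence, and $E\ge0$ by hypothesis.
- If $s\in[\frac13,\frac23]$ and $|t|<4^{-j}$, then $E\ge0$ by the choice of $M$.
- Otherwise, $|t|\ge4^{-j}$ or $\sigma\le0$. Then $\gamma(\sigma)-\bar y$ and $\beta(\sigma)$ are $o(|t|)$. By Lemma 2.1 a), $E$ tends to $q^+-\sum_{i=0}^Nc_i$ for $t>0$, and to $q^--c_0$ for $t<0$. These numbers are also the limits of $q_{y_j}(t)-h_j(t)$ on $4^{-j}\le\pm t\le2\cdot4^{-j}$, so they are nonnegative.

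Consequently, every element of $\bar\partial f(0,0)$ has a nonnegative $t$-component. Since $\omega(2^{-j})=0$, the bracket in (12) equals $\partial_tf_{\mu_j}(2^{-j},0)$. Consistency of $f_\mu$ now gives (12). □

This leads to the converse of Proposition 3.4.

**Theorem 5.2.** *Let $\varphi$ be locally Lipschitz, with DC or definable components, and not everywhere differentiable. A smoothing function $\varphi_\mu$ is universal if and only if it is $\nu$-adapted for some family of scales $\nu$.*

*In that case, the difference between $\varphi_\mu$ and the integral-convolution $\int\varphi^\tau d\nu_\mu(\tau)$ tends to zero locally uniformly, together with its derivative. Moreover, (5) holds for all vector-valued composites as well.*

*Proof.* By Proposition 3.4, we only have to show that a universal $\varphi_\mu$ is adapted.

*Step 1: Construction of a density.* Let $\mu_j\downarrow0$, and let $t_j\le t_j'$ be null sequences. Lemma 5.1 with $u=0$ and $h_j=\mathbf 1_{\{t>-t_j\}}-\mathbf 1_{\{t>-t_j'\}}\le0$ gives
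$$\liminf_j\big[\theta_{\mu_j}(t_j')-\theta_{\mu_j}(t_j)\big]\ge0. \tag{13}$$
Since $a_\mu$ is consistent and $\bar\partial a(0)=[0,1]$, we also have $\operatorname{dist}(\theta_{\mu_j}(t_j),[0,1])\to0$. Consistency at the points $\pm1/i$, together with (11) and a diagonal argument, provides numbers $\delta_\mu\in(0,1]$ with
$$\delta_\mu\to0,\qquad\theta_\mu(-\delta_\mu)\to0,\qquad\theta_\mu(\delta_\mu)\to1.$$

By (13), the continuous nondecreasing function $t\mapsto\max_{[-\delta_\mu,t]}\theta_\mu$ differs from $\theta_\mu$ by $o(1)$, uniformly on $[-\delta_\mu,\delta_\mu]$. Normalize it affinely so that it runs from $0$ to $1$, and interpolate it piecewise linearly with error at most $\mu$. The result is the distribution function $\Phi_\mu$ of a density $\rho_\mu$ supported in $[-\delta_\mu,\delta_\mu]$, and
$$\theta_{\mu_j}(t_j)-\Phi_{\mu_j}(t_j)\to0\quad\text{whenever }t_j\to0,\ \mu_j\downarrow0. \tag{14}$$
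For $|t_j|>\delta_{\mu_j}$, this follows from (13) and the asymptotic bounds $0$ and $1$ on $\theta_{\mu_j}(t_j)$.

*Step 2: The same density governs all lines.* Let $\psi$, $u$, $y_j$ and $\mu_j$ be as in Lemma 5.1, and write $q_j=q_{y_j}$. We claim that
$$\nabla\psi_{\mu_j}(y_j)^Tu-\int q_j(-\xi)\rho_{\mu_j}(\xi)\,d\xi\to0. \tag{15}$$
Suppose not. After passing to a subsequence and possibly replacing $\psi$ by $-\psi$, the left-hand side is at most $-4\varepsilon$ for some $\varepsilon>0$.

Choose $r_j\to0$ with $r_j>0$ and $\|y_j-\bar y\|/r_j\to0$. By Lemma 2.1 a), there is $r\in(0,1]$ such that $|q_j(t)-q^\pm|\le\varepsilon$ for $r_j\le\pm t\le r$ and all large $j$. On these two intervals, set $h_j=\varepsilon\lfloor q^\pm/\varepsilon\rfloor-\varepsilon$.

On $[-r_j,r_j]$, Lemma 2.1 b) allows us to write $q_j=q_j^1-q_j^2$ with nondecreasing functions of uniformly bounded variation. There we set $h_j=\varepsilon\lfloor q_j^1/\varepsilon\rfloor-\varepsilon\lceil q_j^2/\varepsilon\rceil$. Altogether,
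$$q_j-3\varepsilon\le h_j\le q_j\quad\text{almost everywhere on }[-r,r].$$
The step functions $h_j$ have a bounded number of jumps, all in $[-r_j,r_j]$, and take their values in a fixed finite set. Along a subsequence they therefore have, up to null sets, the form required in Lemma 5.1. That lemma and (14) give
$$\liminf_j\Big[\nabla\psi_{\mu_j}(y_j)^Tu-\int h_j(-\xi)\rho_{\mu_j}(\xi)\,d\xi\Big]\ge0.$$
So the lower limit of the expression in (15) is at least $-3\varepsilon$, a contradiction.

*Step 3: Averaging over multiples of $u$.* Apply (15) to $\lambda u$ with $\lambda\neq0$, and divide by $\lambda$. This shows that (15) remains true with $q_j(-\lambda\xi)$ in place of $q_j(-\xi)$. Now average over $\lambda\in[-1,1]$, using dominated convergence and
$$\tfrac12\int_{-1}^1q_j(-\lambda\xi)\,d\lambda=\Delta_{|\xi|}\psi(y_j;u).$$
Let $\nu_\mu$ be the law of $|\xi|$ under $\rho_\mu$. Since the component and the sequences were arbitrary, we obtain (6) for each $u$, locally uniformly in $y$. □

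## 6 Explicit universal smoothing functions

We first return to the setting of [6, Theorem 4.5]. Let $\kappa=\kappa(\mu)>1$ tend to infinity as $\mu\downarrow0$, arbitrarily slowly, and consider the log-uniform density
$$\rho_\mu(\xi)=\frac{1}{2|\xi|\log\kappa}\quad\text{for }\ \frac\mu\kappa\le|\xi|\le\mu,\qquad\rho_\mu(\xi)=0\quad\text{otherwise}. \tag{16}$$

**Theorem 6.1.** *Let $p_1,\dots,p_m:\mathbb R\to\mathbb R$ be locally Lipschitz, and let $\rho_\mu$ be given by (16). Then $[(p_i*\rho_\mu)(y_i)]_{i=1}^m$ is a universal smoothing function for $[p_i(y_i)]_{i=1}^m$.*

*Proof.* Let $\nu_\mu$ be the law of $|\xi|$ under $\rho_\mu$, and let $p$ be one of the $p_i$. The function $p*\rho_\mu$ has the continuous derivative $p'*\rho_\mu$. For $u\ne0$,
$$\int\Delta_\tau p(t;u)\,d\nu_\mu(\tau)=u\int_0^1\!\!\int p'(t+\lambda u\xi)\rho_\mu(\xi)\,d\xi\,d\lambda.$$
The densities of $c\xi$ and $\xi$ have $L^1$-distance at most $2|\log|c||/\log\kappa$. Hence the error in (6) is at most $2L|u|(1+|\log|u||)/\log\kappa$, where $L$ is a local Lipschitz constant of $p$. Since $\nu$ is the same for all $p_i$, Proposition 3.4 applies. □

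For the absolute value, a single identity turns out to decide universality. As usual, a scalar function acts on $X\in\mathbb S^N$ through its eigenvalues, so that $|X|=(X^2)^{1/2}$.

**Theorem 6.2.** *Let $h_\mu$ be a smoothing function for $|t|$ with each $h_\mu$ even and convex. The following are equivalent:*

*a) $h_\mu$ is universal.*

*b) $h_\mu'(2t)-h_\mu'(t)\to0$ locally uniformly as $\mu\downarrow0$.*

*c) For every $N$, the mapping $X\mapsto h_\mu(X)$ is a universal smoothing function for $|X|$ on $\mathbb S^N$.*

*In particular, $|X|^{1+\mu}$ is universal.*

*Proof.* Statement c) contains a), and a) applied to $|2t|-2|t|\equiv0$ gives b). For $h_\mu(t)=|t|^{1+\mu}$, the difference in b) has modulus $(1+\mu)(2^\mu-1)|t|^\mu$, so b) holds. It remains to derive c) from b).

Write $h^{[1]}(s,t)=\int_0^1h'(t+\vartheta(s-t))\,d\vartheta$ for the divided difference of $h$. By the Daleckii–Krein formula [1, Theorem V.3.3], the mapping $X\mapsto h_\mu(X)$ is $C^1$. In an orthonormal basis in which $X=\operatorname{diag}(\lambda_i)$, its derivative in the direction $U$ has the entries $h_\mu^{[1]}(\lambda_i,\lambda_j)U_{ij}$.

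The function $h_\mu'$ is odd and nondecreasing, and tends to $1$ at every $t>0$. Hence $\nu_\mu((0,t]):=h_\mu'(t)/h_\mu'(1)$, $t\le1$, defines a family of scales without atoms. With $w_\tau(t)=(|t|-\tau)_+$, we have $h'_\mu=\int w_\tau'\,d\nu_\mu(\tau)+o(1)$, and so
$$h_\mu^{[1]}=\int w_\tau^{[1]}\,d\nu_\mu(\tau)+o(1)\quad\text{locally uniformly}. \tag{17}$$

Let $X$ and $U$ range over a bounded set, and fix $\varepsilon\in(0,\frac12)$. Call $\tau$ *good* for $X$ if every eigenvalue is either *small*, $|\lambda_i|<\varepsilon\tau$, or *large*, $|\lambda_i|>\tau/\varepsilon$. The remaining $\tau$ lie in $N$ intervals of the form $[t,t/\varepsilon^2]$. By repeated use of b), their $\nu_\mu$-measure tends to zero uniformly in $X$.

Let $\tau$ be good. Form $X_0=\operatorname{diag}(\lambda_i^0)$ by replacing the small eigenvalues with zero, and put
$$\Omega_{ij}=\frac{\lambda_i^0+\lambda_j^0}{|\lambda_i^0|+|\lambda_j^0|},\qquad\text{with }\tfrac00:=0.$$
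Then $w_\tau^{[1]}(\lambda_i,\lambda_j)=\Omega_{ij}$ if both eigenvalues are small or both are large. In the mixed case, the difference is $O(\varepsilon)$.

To estimate the symmetric difference quotient, we adapt the computation of the directional derivative of $|X|$ in [19]. The matrix absolute value is nonexpansive, being the reflection in the positive semidefinite cone. Hence replacing $X$ by $X_0$ changes the quotient by $O(\varepsilon)$. Moreover, $|X_0\pm\tau U|=|X_0|+\tau E^\pm$ with $\|E^\pm\|\le\|U\|$. Squaring gives
$$(|\lambda_i^0|+|\lambda_j^0|)E^\pm_{ij}=\pm(\lambda_i^0+\lambda_j^0)U_{ij}+\tau\big(U^2-(E^\pm)^2\big)_{ij}. \tag{18}$$
If $\lambda_i$ or $\lambda_j$ is large, this yields $E_{ij}^\pm=\pm\Omega_{ij}U_{ij}+O(\varepsilon)$.

Let $I$ index the small eigenvalues. By (18), $((E^\pm)^2)_{II}=(U^2)_{II}$. Since $\Omega_{ij}=\operatorname{sgn}\lambda_j$ for $i\in I$ and $j\notin I$, the contributions of the large indices to the two sides agree up to $O(\varepsilon)$. Thus
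$$(E_{II}^\pm)^2=(U_{II})^2+O(\varepsilon).$$
Furthermore, $E_{II}^\pm=\tau^{-1}|X_0\pm\tau U|_{II}$ is positive semidefinite. By uniform continuity of the matrix square root on bounded sets, $E_{II}^+-E_{II}^-$ tends to zero uniformly as $\varepsilon\to0$.

The symmetric difference quotient at $X_0$ is $\frac12(E^+-E^-)$. For good $\tau$, the entries of the quotient at $X$ therefore differ from $w_\tau^{[1]}(\lambda_i,\lambda_j)U_{ij}$ by an amount that tends to zero uniformly with $\varepsilon$. For all other $\tau$, the difference is bounded. Integrate against $\nu_\mu$, use (17), and let first $\mu$ and then $\varepsilon$ tend to zero. This proves (6). □

Theorem 6.2 provides closed-form universal smoothing functions for every composite of the matrix absolute value, and (5) holds for vector-valued composites too. Examples are:

- the projection $\frac12(X+|X|)$ onto the positive semidefinite cone;
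- the projection $\frac12(x+|L_x|e_1)$ onto the second-order cone, where $L_x$ is the arrow matrix of $x$;
- the mapping $Y\mapsto(YY^T)^{1/2}$, which is a diagonal block of the absolute value of $\left(\begin{smallmatrix}0&Y\\Y^T&0\end{smallmatrix}\right)$, and with it the Euclidean norm, the nuclear norm, and the scalar and matrix Fischer–Burmeister functions.

Criterion b) cannot be met by rescaling a fixed density, and the failure can affect local minimizers.

**Example 6.3** (Failure of the conjecture in [6])**.** Let $\rho$ be any symmetric density with finite first moment and distribution function $\Phi$. Smooth the plus function by $\int(t-\mu s)_+\rho(s)\,ds$. Since $\Phi$ is continuous with $\Phi(0)=\frac12$, there is $t_0>0$ with $\varepsilon:=\Phi(2t_0)-\Phi(t_0)>0$. Consider
$$f(x)=\varepsilon\big(x_+-(-x)_+\big)+2x_+-(2x)_+=\varepsilon x.$$
Substitution gives
$$f_\mu'(\mu t)=\varepsilon-2\big(\Phi(2t)-\Phi(t)\big).$$
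This equals $-\varepsilon$ at $t_0$ and tends to $\varepsilon$ as $t\to\infty$. Hence there is $t_1>t_0$ such that $\mu t_1$ is a local minimizer of $f_\mu$ for every $\mu$. These points converge to $0$, although $f$ has no stationary point.

## 7 Other classes of formulas

Our first result shows that the restriction to one nonsmooth layer in (1) is necessary.

**Theorem 7.1.** *Let $\varphi$ be semismooth and not everywhere differentiable. Then no smoothing function for $\varphi$, substituted for every occurrence, is consistent in all real-valued formulas (1) in which the $H_i$ may themselves be composites of $\varphi$.*

*Proof.* Such a smoothing function would be universal. Let $a$ and $\theta_\mu$ be as in Section 5, and put $\alpha_\mu=a_\mu(0)$, so that $\alpha_\mu\to0$. By (11), each of the functions
$$a(t)-a(-t)-t,\qquad a(2t)-2a(t),\qquad a(t+\lambda a(t))-(1+\lambda)a(t)\quad(\lambda=1,2)$$
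has Clarke subdifferential $\{0\}$ at the origin. The first, evaluated at $t=0$, gives $\theta_\mu(0)\to\frac12$. The second, evaluated at $t=\alpha_\mu$, gives $\theta_\mu(2\alpha_\mu)-\theta_\mu(\alpha_\mu)\to0$. The third, evaluated at $t=0$, gives $\theta_\mu(\lambda\alpha_\mu)\to\frac{1+\lambda}{2+\lambda}$. Since $\frac23\neq\frac34$, this is a contradiction. □

Alternatively, one can admit all locally Lipschitz mappings and restrict the inner ones. Let $\Gamma$ be a closed subgroup of $GL(k,\mathbb R)$. A *$\Gamma$-composite* is a possibly vector-valued composite whose inner mappings $H_i:\mathbb R^k\to\mathbb R^k$ are $C^2$ and satisfy $H_i'(x)\in\Gamma$ for all $x$.

We use two standard facts on amenable groups, see [15]. First, by Reiter's theorem, an amenable $\Gamma$ carries compactly supported probability measures $m_j$ whose left translates satisfy $\|Am_j-m_j\|\to0$ in total variation, locally uniformly in $A\in\Gamma$. Second, solvable groups and compact groups are amenable, and amenability passes to closed subgroups, to extensions, and from a closed subgroup of finite index to the whole group. Thus $GL(1,\mathbb R)$ and the triangular groups are amenable. The group $SL(2,\mathbb R)$ is not.

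**Theorem 7.2.** *A closed subgroup $\Gamma$ of $GL(k,\mathbb R)$ is amenable if and only if every locally Lipschitz mapping $\varphi:\mathbb R^k\to\mathbb R^l$, $l\in\mathbb N$, has a smoothing function for which all $\Gamma$-composites satisfy (5).*

*Proof.* Let $\Gamma$ be amenable. Let $K_j$ be the density of $\tau_jBz$, where $B$ has law $m_j$ and $z$ is independent of $B$ with density $K$. Choose $\tau_j>0$ so small that the support radius $r_j$ of $K_j$ satisfies $r_j\to0$ and $r_j^2\|\nabla K_j\|_{L^1}\to0$. Put $\varphi_\mu=\varphi*K_j$ with $j=\lceil1/\mu\rceil$.

For an inner mapping $H$ and $A=H'(x)$, we have $\varphi(H(x+\zeta))=\varphi(H(x)+A\zeta)+O(r_j^2)$ on the support of $K_j$. Integration against $-\nabla K_j^T$ gives, locally uniformly in $x$,
$$\int(\varphi\circ H)'(x+\zeta)K_j(\zeta)\,d\zeta=\int\varphi'(H(x)+A\zeta)A\,K_j(\zeta)\,d\zeta+o(1)=(\varphi_\mu\circ H)'(x)+o(1).$$
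The last step holds because the laws of $A\zeta$ and $\zeta$ approach each other in total variation. Since $g'$ is continuous, it follows that $F_\mu'(x)=\int F'(x+\zeta)K_j(\zeta)\,d\zeta+o(1)$. This implies (5).

Conversely, assume the smoothing property. Let $\Gamma_0$ be a subgroup of $\Gamma$ preserving a proper subspace $V_0$, and let $\pi:\mathbb R^k\to V:=\mathbb R^k/V_0$ be the quotient map. We claim that $\Gamma_0$ fixes a probability measure on the projective space $\mathbb P(V)$.

Take finitely many smooth functions $w_a$ on $\mathbb P(V)$ and finitely many $A_b\in\Gamma_0$, including the identity. Write $\bar A_b$ for the induced maps on $V$. Let $\varphi$ have the Lipschitz blocks $\varphi^{(a)}(x)=w_a(\pi x)\,\pi x$, extended by zero on $V_0$. Consider the $\Gamma$-composite $F$ with blocks
$$F^{(ab)}(x)=\bar A_b^{-1}\varphi^{(a)}(A_bx)=w_a(\bar A_b\pi x)\,\pi x.$$
For $x\notin V_0$, the Jacobian of this block induces an endomorphism of $V$. By Euler's identity, its trace is $(\dim V)\,w_a(\bar A_b\pi x)$.

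By (5), $F_\mu'(0)$ has a cluster point in $\bar\partial F(0)$, which is a finite convex combination of Jacobians $F'(x)$ with $x\notin V_0$. The blocks of this cluster point induce endomorphisms of the form $\bar A_b^{-1}S_a\bar A_b$, whose traces do not depend on $b$. Hence some probability measure $m$ on $\mathbb P(V)$ satisfies $\int w_a\circ\bar A_b\,dm=\int w_a\,dm$ for all $a,b$. Weak compactness of the set of probability measures proves the claim.

Let $m$ be invariant, and let $E\subset V$ be a subspace of least dimension with $m(\mathbb P(E))>0$. Distinct translates of $\mathbb P(E)$ have equal measure and meet in null sets. So the stabilizer $\Gamma_1$ of $E$ has finite index in $\Gamma_0$. Furstenberg's lemma [20, Section 3.2] states that a probability measure on $\mathbb P(E)$ which vanishes on all proper subspaces has a compact stabilizer in $PGL(E)$. Therefore $\Gamma_1$ acts on $E$ by similarities of some inner product.

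Starting from $(\Gamma,\{0\})$, repeatedly replace $(\Gamma_0,V_0)$ by $(\Gamma_1,\pi^{-1}E)$. After at most $k$ steps we reach a closed subgroup of finite index in $\Gamma$ which is block triangular, with similarities as diagonal blocks. The group of all such matrices has a solvable normal subgroup with compact quotient. Hence $\Gamma$ is amenable. □

## 8 Final remarks

For a universal smoothing function and any real-valued formula (1), every accumulation point of a sequence with $\nabla F_{\mu_j}(x_j)\to0$ and $\mu_j\downarrow0$ is Clarke stationary. This is the guarantee sought in [6, 8]. In the setting of those papers, some qualification is unavoidable as long as a fixed density is rescaled, but none is needed with the densities (16).

Universality has a price in conditioning. Suppose that an even convex $h_\mu$ approximates $|t|$ within $C\mu$ and has a $(C/\mu)$-Lipschitz derivative. Then $h_\mu'(\mu/(4C))\le\frac14$ and $h_\mu'(4C\mu)\ge\frac12$, which contradicts Theorem 6.2 b). Convolution with (16) has error at most $\mu$ and Lipschitz constant $\kappa/(\mu\log\kappa)$. The extra factor may thus grow arbitrarily slowly, although our bound on the error in (6) decays only like $1/\log\kappa$.

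Semismoothness cannot be omitted from Theorem 4.1 c). The function $t\sin(\log|t|)$ has a universal smoothing function by Theorem 6.1, but no symmetric derivative at zero. We leave open a characterization for general locally Lipschitz mappings of several variables.

## References

[1] R. Bhatia: *Matrix Analysis.* Springer, New York, 1997.

[2] J. Bochnak, M. Coste, and M.-F. Roy: *Real Algebraic Geometry.* Springer, Berlin, 1998.

[3] J. Bolte, A. Daniilidis, and A.S. Lewis: *Tame functions are semismooth.* Mathematical Programming 117, 2009, pp. 5–19.

[4] J. Bolte and E. Pauwels: *Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning.* Mathematical Programming 188, 2021, pp. 19–51.

[5] J.V. Burke and T. Hoheisel: *Epi-convergent smoothing with applications to convex composite functions.* SIAM Journal on Optimization 23, 2013, pp. 1457–1479.

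[6] J.V. Burke, T. Hoheisel, and C. Kanzow: *Gradient consistency for integral-convolution smoothing functions.* Set-Valued and Variational Analysis 21, 2013, pp. 359–376. Numbering follows Preprint 309, University of Würzburg, 2012.

[7] C. Chen and O.L. Mangasarian: *A class of smoothing functions for nonlinear and mixed complementarity problems.* Computational Optimization and Applications 5, 1996, pp. 97–138.

[8] X. Chen: *Smoothing methods for nonsmooth, nonconvex minimization.* Mathematical Programming 134, 2012, pp. 71–99.

[9] F.H. Clarke: *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[10] L. van den Dries: *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[11] Y.M. Ermoliev, V.I. Norkin, and R.J.-B. Wets: *The minimization of semicontinuous functions: mollifier subgradients.* SIAM Journal on Control and Optimization 33, 1995, pp. 149–167.

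[12] S.M. Kakade and J.D. Lee: *Provably correct automatic subdifferentiation for qualified programs.* Advances in Neural Information Processing Systems 31, 2018.

[13] K.A. Khan and Y. Yuan: *Constructing a subgradient from directional derivatives for functions of two variables.* Journal of Nonsmooth Analysis and Optimization 1, 2020.

[14] R. Mifflin: *Semismooth and semiconvex functions in constrained optimization.* SIAM Journal on Control and Optimization 15, 1977, pp. 959–972.

[15] A.L.T. Paterson: *Amenability.* American Mathematical Society, Providence, 1988.

[16] R.T. Rockafellar and R.J.-B. Wets: *Variational Analysis.* Springer, Berlin, 1998.

[17] S. Schechtman: *The gradient's limit of a definable family of functions admits a variational stratification.* arXiv:2402.08272.

[18] R. Schneider: *Convex Bodies: The Brunn–Minkowski Theory.* Second edition, Cambridge University Press, 2014.

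[19] D. Sun and J. Sun: *Semismooth matrix-valued functions.* Mathematics of Operations Research 27, 2002, pp. 150–169.

[20] R.J. Zimmer: *Ergodic Theory and Semisimple Groups.* Birkhäuser, Boston, 1984.
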